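# On Making Approximately Commutative Diagrams of Neural Networks Commute, with Uniform Guarantees Along All Orbits

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear operators often satisfy identities under composition: they are invertible, or time reversible, or they commute with one another. When such operators are sampled and replaced by neural networks, the identities survive only up to a small error, and the result is an approximately commutative diagram. We ask when the networks can be repaired so that the identities hold exactly while every step of every rollout remains accurate.

We answer this question completely for identities that present a group. Repair with a dimension-free error is possible if and only if the group is virtually free. In that case Lipschitz networks with defect $\delta$ can be repaired with error $O(\delta)$, a bounded Lipschitz constant, and a constant factor more units. For every other finitely presented group there are uniformly Lipschitz two layer networks with arbitrarily small defect that admit no repair of error below $1/2$, in any dimension. We deduce a universal approximation theorem for operators that preserves all virtually free systems of identities exactly. We also construct two commuting continuous operators for which no such theorem holds.

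## 1. Introduction

Suppose that operators $F_a:C(K)\to C(K)$ satisfy finitely many identities, such as $F_aF_b=\mathrm{id}$ or $F_aF_b=F_bF_a$. Sample each operator at $m$ points of $K$ and fit a neural network to it. This gives maps $f_a:\mathbb R^m\to\mathbb R^m$ that satisfy the identities up to some defect $\delta$. *For which systems of identities can the networks be modified so that the identities hold exactly, with a loss of accuracy that does not depend on $m$?*

The question comes from the proof technique of Guss and Salakhutdinov (2019). They reduce an operator $F$ to a finite dimensional map $\Delta F\Delta^*$, where $\Delta$ samples and $\Delta^*$ interpolates. They call the pair $(\Delta,\Delta^*)$ a *sample factorization*, compare it to a functor, and reason with $\delta$-approximately commutative diagrams. The reduction is not an actual functor, since $\Delta^*\Delta\ne\mathrm{id}$. We ask whether it can be corrected to one. Independence of $m$ is essential, because $\delta$ is made small by making $m$ large.

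For *a single step* of an invertible system there is a familiar answer. If $f$ and $\bar f$ are almost inverse to each other, then the coupling map
$$
(x,z)\mapsto\big(y,\;x-\bar f(y)\big),\qquad y=f(x)+z, \tag{1}
$$
is exactly invertible, and it is close to $(f(x),0)$ when $z=0$. For *rollouts* this answer fails. With $f(x)=x/2$ and $\bar f(y)=2y+\delta$, the extra variable evolves by $z\mapsto-2z-\delta$. After about $\log_2(1/\delta)$ steps, the map (1) no longer resembles $f$. Contracting $z$ cures the forward direction but makes the backward direction less stable.

**Our Contributions.** We show that repairs accurate along all orbits exist whenever the identities present a virtually free group. The construction is explicit and uses the given networks as black boxes. We then show that every other finitely presented group fails, even if the repair may use discontinuous maps and arbitrarily many extra units. For operators on compact convex subsets of $C(K)$, we obtain universal approximation with exact identities. In the Lipschitz case it needs $O(\epsilon^{-d})$ input and output units, the same order as is needed without identities. Finally, we show that universal approximation of this kind is false for the single identity $FG=GF$.

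## 2. Preliminaries

All norms on $\mathbb R^m$ and $C(K)$ are supremum norms. A *network* is a finite feed-forward ReLU network, with skip connections allowed. A *modulus* is a continuous, increasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge t$. A map $f$ has modulus $\omega$ if $\|f(x)-f(y)\|\le\omega(\|x-y\|)$ for all $x,y$.

A *presentation* consists of a finite nonempty alphabet $A$ and a finite set $\mathcal R$ of identities $w=w'$ between words. It defines a monoid $\Gamma$, that is, an index category with one object. It is a *group presentation* if each $a\in A$ has a partner $\bar a\in A$ for which $\bar aa=1$ and $a\bar a=1$ belong to $\mathcal R$. For a word $w=a_j\cdots a_1$ we write $f_w=f_{a_j}\circ\cdots\circ f_{a_1}$. The empty word gives the identity map.

**Definition 1 (Approximately Commutative Diagram).** A $\delta$-approximately commutative diagram is a nonempty set $X\subset\mathbb R^m$ with maps $f_a:\mathbb R^m\to X$, $a\in A$, such that $\|f_w(x)-f_{w'}(x)\|\le\delta$ for all $x\in X$ and all identities $w=w'$ in $\mathcal R$.

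Guss and Salakhutdinov impose the bound on all pairs of parallel paths. When the diagram has loops there are infinitely many such pairs, and sampling errors can grow along long paths. We therefore impose it on the defining identities, which are what sampling or training can control.

For $M\ge m$, let $\Delta(x,z)=x$ and $\Delta^*x=(x,0)$ be the projection and inclusion between $\mathbb R^M=\mathbb R^m\times\mathbb R^{M-m}$ and $\mathbb R^m$.

**Definition 2 (Repair).** An $\epsilon$-repair of dimension $M$ is a family of maps $N_a:\mathbb R^M\to\mathbb R^M$ such that

- (a) $N_w=N_{w'}$ on all of $\mathbb R^M$ for every identity in $\mathcal R$;
- (b) $\|N_a(p)-\Delta^*f_a(\Delta p)\|\le\epsilon$ for every $a\in A$ and every state $p=N_w(\Delta^*x)$, where $x\in X$ and $w$ is any word.

Condition (b) bounds the error of one step at every state that can ever be reached. It also keeps the extra coordinates below $\epsilon$. It does not require long rollouts of $N$ and $f$ to stay close, which cannot be expected of a chaotic system.

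A group is *virtually free* if it has a free subgroup of finite index. Examples include:

- $\mathbb Z$, which describes an invertible system, and free groups, which describe several;
- finite groups $G$, and the groups $G\times\mathbb Z$ of invertible systems with a finite symmetry;
- the infinite dihedral group, which describes time reversal, $R^2=\mathrm{id}$ and $RFR=F^{-1}$.

The group $\mathbb Z^2$ and the fundamental groups of closed hyperbolic surfaces are not virtually free.

## 3. Main Results

We fix a group presentation of $\Gamma$ and begin with the positive result.

**Theorem 3.** *Suppose that $\Gamma$ has a free subgroup of finite index $n$ and rank $k$. For every modulus $\omega$ there is a modulus $\Omega$ with the following property. For all $m$ and $\delta>0$, every $\delta$-approximately commutative diagram of maps with modulus $\omega$ has an $\Omega(\delta)$-repair of dimension*
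$$M=2nm+n+k.$$
*Moreover:*

1. *Each $N_a$ is computed by $O(1)$ calls to the given maps, $O(m)$ further ReLU units, and affine maps. The constants depend only on the presentation.*
2. *The bound in (b) also holds along orbits that start within $\delta$ of $\Delta^*X$.*
3. *If $\omega(t)=\Lambda t$, then the error is at most $C\delta$ and each $N_a$ is $C$-Lipschitz, where $C$ depends only on $\Lambda$ and the presentation.*

In particular, networks are repaired by networks. For all other groups, even a much weaker conclusion is false.

**Theorem 4.** *Suppose that $\Gamma$ is not virtually free. Then there is $\Lambda<\infty$ with the following property. For every $\delta>0$, some $\delta$-approximately commutative diagram of $\Lambda$-Lipschitz two layer networks, on a box $X\subset[-1,1]^m$, has no $\epsilon$-repair with $\epsilon<1/2$. This holds for every $M$ and for arbitrary maps $N_a$.*

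For comparison, taking every $N_a$ to be the identity already gives error at most $2$ on such a box. Together, the two theorems show that *dimension-free repair characterizes the virtually free groups among finitely presented groups.*

Definitions 1 and 2 extend to categories with several objects by using one space for each object. Diagrams with finitely many morphisms, which include all finite diagrams without directed cycles, are much easier to handle.

**Proposition 5.** *For a finite presentation of a finite category, every $\delta$-approximately commutative diagram with modulus $\omega$ has an $\Omega(\delta)$-repair, with $\Omega$ independent of the dimensions. The largest dimension grows by a constant factor, and networks are repaired by networks.*

### 3.1 Universal Approximation of Operators with Exact Identities

Let $K\subset\mathbb R^d$ be compact and infinite, and let $E\subset C(K)$ be nonempty, compact and convex. Let $F_a:C(K)\to C(K)$ be continuous operators that map $E$ into itself and satisfy the identities $\mathcal R$ on $E$.

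**Definition 6 (Commutative Discretization).** A commutative discretization of error $\epsilon$ consists of bounded linear maps $\Delta:C(K)\to\mathbb R^M$ and $\Delta^*:\mathbb R^M\to C(K)$, together with networks $N_a:\mathbb R^M\to\mathbb R^M$ that satisfy $\mathcal R$ exactly. We require that $\Delta\Delta^*=\mathrm{id}$ and that
$$
\|\Delta^*\Delta\phi-\phi\|\le\epsilon,\qquad \operatorname{dist}(\Delta^*p,E)\le\epsilon,\qquad \|\Delta^*N_a(p)-F_a(\Delta^*p)\|\le\epsilon \tag{2}
$$
for all $\phi\in E$, all $a\in A$, and all states $p=N_w(\Delta\phi)$.

Thus $(\Delta,\Delta^*)$ is a sample factorization, and $w\mapsto N_w$ is a functor on $\Gamma$.

**Theorem 7.** *If $\Gamma$ is a virtually free group, then commutative discretizations of every error $\epsilon>0$ exist, with $\Delta$ given by evaluation at $M$ points of $K$.*

**Corollary 8.** *Suppose in addition that $E$ is the set of $\lambda$-Lipschitz functions bounded by $1$ and that the $F_a$ are $\Lambda$-Lipschitz. Then one can take*
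$$M\le C\big(1+\lambda\operatorname{diam}(K)/\epsilon\big)^d$$
*and $C$-Lipschitz networks, where $C$ depends only on $d$, $\Lambda$ and the presentation.*

For $K=[0,1]^d$, the first inequality in (2) already requires order $\epsilon^{-d}$ point samples, since otherwise a Lipschitz bump fits between them. Exactness therefore costs only a constant factor.

The diagrams in Theorem 4 need not come from operators that satisfy the identities exactly. The next result shows that repair can fail even when they do.

**Theorem 9.** *For every infinite dimensional compact convex $E\subset C(K)$ there are continuous operators $F,G:C(K)\to E$ with $FG=GF$, and an $\epsilon_0>0$, for which no commutative discretization of error $\epsilon_0$ exists. This remains true if $\mathbb R^M$ is replaced by any normed space and $\Delta,\Delta^*,N_F,N_G$ by arbitrary Lipschitz maps.*

The last clause covers infinite dimensional networks with bounded operator layers and a Lipschitz activation.

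## 4. Related Work

Universal approximation of a single operator goes back to Chen and Chen (1995). It was proved for networks of operator layers by Guss and Salakhutdinov (2019) and for neural operators by Kovachki et al. (2023). These theorems do not preserve identities. Equivariant approximation theorems, such as those of Yarotsky (2022), do preserve a symmetry, but its action is given exactly in advance. In our setting every arrow is only approximately known.

Particular identities have been built into architectures. The coupling layers of Dinh et al. (2014), of which (1) is an instance, are exactly invertible, and Teshima et al. (2020) study their universality. Zhang et al. (2020) approximate homeomorphisms after doubling the dimension, and Spanbauer et al. (2020) treat involutions. These approximation results concern one application of the map. Reversible solvers (Kidger et al., 2021) meet an instability like that of (1), and McCallum and Foster (2024) improve forward stability with a damping parameter. We use both coupling and damping. To our knowledge, a dimension-free guarantee along entire two-sided orbits is new even for $\Gamma=\mathbb Z$.

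The closest work on operator discretization is that of Furuya et al. (2024). They show that diffeomorphisms of Hilbert space cannot be discretized by finite dimensional diffeomorphisms in a way that depends continuously on the operator, and they give positive results under strong monotonicity. Their functors take operators as objects, and their obstruction is orientation. We treat operators as morphisms, work on compact sets, and allow extra coordinates.

Whether approximate solutions of group relations lie near exact ones is Ulam's stability problem. Classical counterexamples for unitary matrices are due to Kazhdan (1982) and Voiculescu (1983). Enlarging the space is known as flexible stability (Becker and Lubotzky, 2020). Virtually free groups are stable in $C^*$-algebras (Eilers et al., 2020) and in permutations (Lazarovich and Levit, 2021). The latter property does not characterize them, since $\mathbb Z^2$ has it too (Arzhantseva and Păunescu, 2015). Pilgrim (2025) studies the perturbation of almost-actions on a fixed compact metric space. Our condition (b) uses pseudo-orbits of group actions, as in Osipov and Tikhomirov (2014).

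Our proofs borrow several ideas. Theorem 3 uses coinduction and the classical ping-pong argument. Theorem 4 uses a nonlinear analogue of almost flat bundles (Connes et al., 1990), the maximum mean cycle argument from network optimization (Karp, 1978), and theorems of Bonk and Kleiner (2005) and Hume and Mackay (2020). Theorem 9 counts oscillations as in Telgarsky (2016).

## 5. Proofs

The positive results take three steps. We first build an exact action of $\Gamma$ that is accurate for boundedly many steps. We then deform its restriction to the free subgroup so that errors are damped along every reduced word. Finally, we extend this deformation to all of $\Gamma$. For Theorem 4, we construct maps along the edges of the Cayley graph whose composition is trivial around short loops but far from trivial around one long loop.

**Notation: Controlled Errors.** The symbol $\Omega$ denotes a $C$-fold iterate of $C\omega$, where $C$ depends only on the presentation and may increase from line to line. It is linear when $\omega$ is. We write $x\approx y$ for $\|x-y\|\le\Omega(\delta)$. A word or group element is *fixed* if it belongs to a finite list that depends only on the presentation.

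Two fixed words that are equal in $\Gamma$ differ by boundedly many substitutions from $\mathcal R$. Since the $f_a$ preserve $X$, such words satisfy $f_w\approx f_{w'}$ on $X$. We choose a word for each $\gamma\in\Gamma$ and denote the resulting map by $f_\gamma$, with $f_1=\mathrm{id}$.

A *small circuit* is a map that is computed as in Theorem 3(1) and whose Lipschitz constant is bounded as in Theorem 3(3) when $\omega$ is linear. For $s\ge0$, coordinatewise clipping to $[-s,s]$ is written
$$[y]_s=(y+s)_+-(y-s)_+-s.$$

### 5.1 Repairing One Step

Let $H\le\Gamma$ be free of index $n$, with basis $B$ of size $k$. Put $V=\mathbb R^m\times\mathbb R^{(2n-1)m}$ and $e(v)=\operatorname{dist}(v,X\times\{0\})$.

**Lemma 10.** *There is an action $\rho$ of $\Gamma$ on $V$ such that, for fixed $\gamma$, the map $\rho(\gamma)$ is a small circuit with modulus $\Omega$. If $v=(x,z)$ and $e(v)\approx0$, then*
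$$
e(\rho(\gamma)v)\approx0\qquad\text{and}\qquad\rho(a)v\approx(f_ax,0)\quad(a\in A). \tag{3}
$$

**Proof.** For $b\in B$, let $\sigma(b)$ be the map (1) on $\mathbb R^{2m}$ with $f=f_b$ and $\bar f=f_{b^{-1}}$. Its inverse is given by the same formula with $b$ and $b^{-1}$ exchanged. Since $H$ is free, $\sigma$ extends to an action of $H$. For fixed $h\in H$ and $x\in X$, induction on word length gives $\sigma(h)(x,0)\approx(f_hx,0)$.

Consider the functions $\xi:\Gamma\to\mathbb R^{2m}$ such that $\xi(h\gamma)=\sigma(h)\xi(\gamma)$ for all $h\in H$. The group $\Gamma$ acts on them by $(\gamma\xi)(\gamma')=\xi(\gamma'\gamma)$. Restriction to a set $D\ni1$ of right coset representatives identifies these functions with $V$. In these coordinates,
$$(\gamma\xi)(d)=\sigma(h)\xi(d'),\qquad\text{where } d\gamma=hd'.$$

Let $J(x)=((f_dx,0))_{d\in D}$. For $x\in X$ and fixed $\gamma$,
$$
(\gamma J(x))(d)\approx(f_hf_{d'}x,0)\approx(f_df_\gamma x,0)=J(f_\gamma x)(d).
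$$
Since $f_1=\mathrm{id}$, we can write $J(x)=(x,j(x))$. Let $\Sigma(x,z)=(x,z+j(x))$ and $\rho(\gamma)=\Sigma^{-1}\gamma\Sigma$. This is a small circuit with modulus $\Omega$, and $\rho(\gamma)(x,0)\approx(f_\gamma x,0)$ for $x\in X$. Comparing $v$ with a nearby point of $X\times\{0\}$ gives (3). ∎

### 5.2 Damping Along Every Reduced Word

We add one coordinate $u_b$ for each $b\in B$. These coordinates will record the last letter of the reduced word applied so far. Let $V'=V\times\mathbb R^B$, and let $\rho$ act trivially on the second factor.

**Lemma 11.** *There are a number $s_*$ with $4\delta\le s_*\le\Omega(\delta)$ and actions $\rho_s$ of $H$ on $V'$, for $s\ge0$, with the following properties.*

1. *We have $\rho_0=\rho|_H$. For fixed $h$, the map $(y,s)\mapsto\rho_s(h)y$ is a small circuit.*
2. *For fixed $h$ and $s\le3s_*$, we have $\rho_s(h)y\approx\rho(h)y$ for all $y\in V'$.*
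3. *If $s\ge s_*$, $e(v)\le\delta$ and $\|u\|\le s$, then every $(v',u')$ in the $\rho_s$-orbit of $(v,u)$ satisfies $e(v')\le\delta$ and $\|u'\|\le3s$.*

**Proof.** Pick a letter $a$ and let $r=f_{\bar a}f_a$. This map takes values in $X$ and moves points of $X$ by at most $\delta$. By (3), we can choose $s_*=\Omega(\delta)\ge4\delta$ such that, whenever $e(v)\le\delta$ and $b\in B$, the points $(x,z)=\rho(b^{\pm1})v$ satisfy
$$
\|z\|\le s_*/2,\qquad\|x-r(x)\|\le s_*/2. \tag{4}
$$
Set $\theta=\delta/s_*\le1/4$. When $\omega$ is linear, $\theta$ does not depend on $\delta$ or $m$.

*Step 1: an invertible damping map.* For $q\ge0$ let
$$
S_q(z)=z-(1-\theta)[z]_q,\qquad\text{so that}\qquad S_q^{-1}(z)=z+(\theta^{-1}-1)[z]_{\theta q}.
$$
Write $z^1$ for the first $m$ coordinates of $z$. Define $D_q:V\to V$ by the four successive updates
$$
z\leftarrow S_q(z),\qquad z^1\leftarrow z^1+[x-r(x)]_q,\qquad x\leftarrow x-[z^1]_q,\qquad z\leftarrow S_q(z).
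$$
Each update is invertible and moves points by at most $q$. Both $D_q$ and $D_q^{-1}$ are small circuits in $(v,q)$, and $D_0=\mathrm{id}$.

Suppose that $q\ge s_*$ and that (4) holds. The first update gives $\|z\|\le\delta/2$, and the second gives $\|z\|\le s_*$. No clipping is active, so the third update puts $x$ within $\delta/2$ of the point $r(x)\in X$. The fourth gives $\|z\|\le\delta$. Hence
$$
e(v)\le\delta\ \text{ and }\ q\ge s_*\quad\Longrightarrow\quad e\big(D_q\,\rho(b^{\pm1})v\big)\le\delta. \tag{5}
$$

*Step 2: gating.* Let $\beta_s$ be the increasing piecewise linear bijection of $\mathbb R$ that is the identity outside $[-3s,3s]$ and has nodes
$$-3s\mapsto-3s,\qquad-2s\mapsto s,\qquad-s\mapsto2s,\qquad3s\mapsto3s.$$
Its slopes do not depend on $s$, so it and its inverse are networks of constant size in their argument and $s$. We have
$$\beta_s([-s,3s])=[2s,3s],\qquad \beta_s^{-1}([-3s,s])=[-3s,-2s].$$

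Let $L_b$ apply $\rho(b)$ to $v$ and $\beta_s$ to $u_b$. Let $G_b^\pm$ leave $u_b$ unchanged, apply $D_q$ to $v$, and apply $S_{3q}$ to every other $u_{b'}$, where
$$q=\min\{s,(\pm u_b-s)_+\}.$$
The maps $G_b^\pm$ are bijections, because $q$ can be read from the output. Define
$$
\rho_s(b)=G_b^+\,L_b\,(G_b^-)^{-1},\qquad\text{so that}\qquad\rho_s(b^{-1})=G_b^-\,L_b^{-1}\,(G_b^+)^{-1}.
$$
Since $H$ is free, this defines an action, and property 1 holds. The maps $G_b^\pm$, $\beta_s$ and their inverses move points by at most $4s$. Together with the modulus of $\rho(b^{\pm1})$, this gives property 2.

*Step 3: ping-pong.* Let $s\ge s_*$. Put $Y_1=\{e(v)\le\delta,\ \|u\|\le s\}$ and
$$
Y_{b^{\pm1}}=\{e(v)\le\delta,\ \ \pm u_b\in[2s,3s],\ \ |u_{b'}|\le s\text{ for all }b'\ne b\}.
$$
Take a point in any of these sets other than $Y_{b^{-1}}$. Then $u_b\in[-s,3s]$, so $(G_b^-)^{-1}$ does nothing. Next, $L_b$ moves $u_b$ into $[2s,3s]$, so $G_b^+$ acts with $q=s$. By (5) it restores $e(v)\le\delta$, and it reduces every other $|u_{b'}|$ to at most $3\theta s\le s$. Thus $\rho_s(b)$ sends the point into $Y_b$.

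Symmetrically, $\rho_s(b^{-1})$ sends every set other than $Y_b$ into $Y_{b^{-1}}$. Induction along reduced words proves property 3. ∎

### 5.3 Long Loops in Groups That Are Not Virtually Free

Give $\Gamma$ the metric $d$ of the Cayley graph that joins $p$ to $ap$ for $a\in A$. A *step* is an ordered pair of vertices at distance at most one, and a path is a sequence of consecutive steps. Let $\ell\ge2$ bound $|w|+|w'|$ over all identities in $\mathcal R$.

**Lemma 12.** *If $\Gamma$ is not virtually free, there is $c>1$ such that, for arbitrarily large integers $R$, the following objects exist:*

- *a closed path $Z$ of length at most $c^R$, whose $2R$-neighborhood we denote by $U$;*
- *a map $\nu:U\to\mathbb R/\mathbb Z$ that changes by less than $1/(2\ell)$ along every step and winds once along $Z$.*

The proof is in Appendix A. The path $Z$ may be exponentially long, so the winding per step may be tiny. The next lemma amplifies it to a constant at every step of some loop.

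**Lemma 13.** *If $\Gamma$ is not virtually free, there is $\Lambda_0$ such that the following holds for arbitrarily large $R$. There are a closed path $Z_*$, with $R$-neighborhood $U_*$, and increasing $\Lambda_0$-Lipschitz bijections $T_{pq}$ of $[-1,1]$, one for each step $(p,q)$ in $U_*$, such that*

1. *the composition along every closed path of length at most $\ell$ in $U_*$ is the identity;*
2. *$T_{pq}(0)\ge1/2$ for every step $(p,q)$ of $Z_*$, and $Z_*$ has at least one step.*

**Proof.** Take $Z,U,\nu$ from Lemma 12. Let $\alpha(p,q)$ be the representative of $\nu(q)-\nu(p)$ of absolute value less than $1/(2\ell)$. This function is antisymmetric. Its sum along any closed path is an integer, so it vanishes along closed paths of length at most $\ell$. Its sum along $Z$ is $1$. Set
$$
\kappa=c^2(|A|+1)^2,\qquad W(p)=\kappa^{d(p,Z)},\qquad W(p,q)=\max\{W(p),W(q)\}.
$$
For a path $Z'$, write $\alpha(Z')$ and $W(Z')$ for the sums over its steps.

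Choose $Z_*$ to maximize $\alpha(Z')/W(Z')$ among closed paths in $U$ of positive length without repeated vertices, and call the maximum $\mu$. Every closed path splits into such paths, so $\alpha(Z')\le\mu W(Z')$ for all closed paths in $U$. Taking $Z'=Z$ gives $\mu\ge c^{-R}$. Also,
$$\alpha(Z_*)\le|U|\le c^R(|A|+1)^{2R}.$$
Therefore $W(Z_*)=\alpha(Z_*)/\mu\le\kappa^R$. It follows that $Z_*$ lies within distance $R$ of $Z$, and so $U_*\subset U$.

The cost $\mu W-\alpha$ is nonnegative on closed paths in the finite connected graph $U$. Let $\psi(p)$ be the least cost of a path in $U$ from a base vertex to $p$. Then
$$
\zeta(p,q):=\frac{\alpha(p,q)+\psi(q)-\psi(p)}{\mu}\le W(p,q).
$$
Antisymmetry gives $|\zeta(p,q)|\le W(p,q)$. The sums of $\zeta$ and $W$ along $Z_*$ agree, so $\zeta=W$ on every step of $Z_*$. Define affine maps of $\mathbb R$ by
$$
\tilde T_{pq}(t)=\frac{W(p)\,t+\zeta(p,q)}{W(q)}.
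$$
Along a closed path based at $p$, they compose to translation by $W(p)^{-1}\sum\zeta$. This is the identity if the path has length at most $\ell$. In particular, $\tilde T_{qp}=\tilde T_{pq}^{-1}$. All slopes and intercepts are at most $\kappa$ in absolute value, and $\tilde T_{pq}(0)\ge1$ on $Z_*$.

Finally, let $\chi(t)=t/(1+|t|)$ and $T_{pq}=\chi\tilde T_{pq}\chi^{-1}$, extended to fix $\pm1$. Properties 1 and 2 follow. The bounds on $\tilde T_{qp}$ give $1+|t|\le(1+\kappa)(1+|\tilde T_{pq}t|)$. Hence
$$
T_{pq}'(\chi(t))=\frac{W(p)}{W(q)}\left(\frac{1+|t|}{1+|\tilde T_{pq}t|}\right)^2\le\kappa(1+\kappa)^2=:\Lambda_0.\qquad∎
$$

### 5.4 Proof of Main Results

**Proof of Theorem 3.** Choose representatives $c$ for the left cosets of $H$, including $1$. Add a vector $t\in\mathbb R^n$ indexed by these cosets, on which $\Gamma$ acts by permutation. Put
$$
s_c(t)=\Big(t_c-\max\big(\{0\}\cup\{t_{c'}:c'\ne c\}\big)\Big)_+.
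$$
At most one of these numbers is positive. Given $\gamma$ and $c$, write $\gamma c=c'h$ with $c'$ a representative and $h\in H$. Then $s_{c'}(\gamma t)=s_c(t)$. On $V'\times\mathbb R^n$, which has dimension $2nm+k+n$, define
$$
N_\gamma(y,t)=\begin{cases}\big(\rho(c')\,\rho_{s_c(t)}(h)\,\rho(c)^{-1}y,\ \gamma t\big)&\text{if }s_c(t)>0,\\[2pt] \big(\rho(\gamma)y,\ \gamma t\big)&\text{if all }s_c(t)\text{ vanish.}\end{cases}
$$
This is an action. Indeed, if $\gamma_2c=c'h_2$ and $\gamma_1c'=c''h_1$, then $\gamma_1\gamma_2c=c''h_1h_2$, and each $\rho_s$ is an action of $H$.

Since $\rho_0=\rho|_H$, the first component of $N_\gamma$ equals
$$
\rho(\gamma)y+\sum_c\Big(\rho(c')\,\rho_{s_c(t)}(h)\,\rho(c)^{-1}y-\rho(\gamma)y\Big)
$$
in both cases, where $c'$ and $h$ depend on $c$. Thus each $N_a$ is a small circuit.

Let $t_*$ have entry $2s_*$ at the coset $H$ and zero elsewhere. We use $t-t_*$ as the last block of coordinates of $\mathbb R^M$. Consider an initial state $(y,t)$ within $\delta$ of $\Delta^*X$. Then $s=s_1(t)$ lies in $[s_*,3s_*]$, and $y$ satisfies the hypotheses of Lemma 11(3). Every state in its orbit has the form
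$$
p=N_{ch}(y,t)=\big(\rho(c)\rho_s(h)y,\ ch\,t\big).
$$
There are only $n$ choices of $c$. By Lemma 11(3) and (3), the $V$-component $v$ of $p$ therefore satisfies $e(v)\approx0$, uniformly in $h$. The remaining coordinates are $O(s_*)$ throughout the orbit.

By Lemma 11(2), the $V$-component of $N_a(p)$ is $\approx\rho(a)v$. By (3), this is $\approx(f_a\Delta p,0)$. This proves (b) and claim 2. Claims 1 and 3 hold because $N_a$ is a small circuit and $\Omega$ is linear when $\omega$ is. ∎

**Proof of Theorem 4.** Apply Lemma 13. Index the coordinates of $\mathbb R^m$ by $U_*$, and set
$$r_p=2^{-d(p,Z_*)},\qquad X=\prod_{p\in U_*}[-r_p,r_p].$$
For $q\in U_*$ and $p=a^{-1}q$, define
$$
f_a(x)_q=r_q\,T_{pq}\big([x_p/r_p]_1\big)\quad\text{if }p\in U_*,
$$
and $f_a(x)_q=0$ otherwise. These maps take values in $X$ and are $2\Lambda_0$-Lipschitz.

Let $w=w'$ be an identity in $\mathcal R$, and let $x\in X$. If $d(q,Z_*)\le R-\ell$, then $f_w(x)_q$ and $f_{w'}(x)_q$ are obtained by transporting the same coordinate of $x$ along two paths in $U_*$. These paths form a closed path of length at most $\ell$, so the two values agree. For any other $q$, they differ by at most $2r_q\le2^{\ell+1-R}$. We take $R$ large enough that this is less than $\delta$.

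Replace each $T_{pq}$ by its piecewise linear interpolant on a fine grid containing $-1,0,1$. This preserves its range, monotonicity, Lipschitz bound and value at $0$, and the defect stays below $\delta$. Each $f_a$ is now a two layer network.

Suppose that an $\epsilon$-repair exists with $\epsilon<1/2$. Write $Z_*=(p_0,\dots,p_L=p_0)$. Consecutive vertices are distinct, since $T_{pp}=\mathrm{id}$, so $p_i=a_ip_{i-1}$ for some letters $a_i$. Let
$$
\xi_i=\big(\Delta N_{a_i}\cdots N_{a_1}\Delta^*0\big)_{p_i}.
$$
Then $\xi_0=0$. If $\xi_{i-1}\ge0$, condition (b) gives
$$\xi_i\ge T_{p_{i-1}p_i}(0)-\epsilon>0.$$
Hence $\xi_L>0$. But $a_L\cdots a_1=1$ in $\Gamma$, so condition (a) gives $\xi_L=\xi_0=0$. ∎

**Proof of Proposition 5.** To an object $i$ assign the space $\prod_{\gamma:i\to j}\mathbb R^{m_j}$, where the product runs over all morphisms out of $i$. Let an arrow $a$ act by $(a\xi)_\gamma=\xi_{\gamma a}$. This is a functor. The maps $J(x)=(f_\gamma x)_\gamma$ satisfy $\gamma J(x)\approx J(f_\gamma x)$ for $x$ in the given sets.

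Conjugate by the shears that carry $(x,0)$ to $J(x)$, as in Lemma 10. There are only finitely many morphisms, so every reachable state is $\approx(f_\gamma x,0)$ for some $\gamma$ and $x$. Its image under $a$ is $\approx(f_af_\gamma x,0)$, which gives (b). ∎

**Proof of Theorem 7 and Corollary 8.** We first construct a uniformly continuous retraction $P_E:C(K)\to E$. For a dense sequence $(y_i)$ in $K$, the map $\iota\phi=(2^{-i}\phi(y_i))_i$ is a bounded linear injection into $\ell^2$. Let $P_E$ be $\iota$, followed by the nearest point projection onto the compact convex set $\iota E$, followed by $(\iota|_E)^{-1}$. The maps $F_aP_E$ are bounded and uniformly continuous, so they have a common modulus $\omega$.

Fix $\eta>0$. Choose $h$ so that functions in $E$ vary by at most $\eta$ over distances at most $2h$. For a finite $h$-net $S\subset K$, let $\Delta_S$ be restriction to $S$. Let $\Delta_S^*$ interpolate by a partition of unity subordinate to the open sets $B(y,2h)\setminus(S\setminus\{y\})$, $y\in S$. Both maps have norm one, and
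$$\Delta_S\Delta_S^*=\mathrm{id},\qquad\|\Delta_S^*\Delta_S\phi-\phi\|\le\eta\quad(\phi\in E).$$

Take such a net $S_0$, of size $m$. Let $X$ be the closed $\eta$-neighborhood of $\Delta_{S_0}E$, and choose $\varrho$ with $X\subset[-\varrho,\varrho]^m$. The maps $\tilde f_a=\Delta_{S_0}F_aP_E\Delta_{S_0}^*$ have modulus $\omega$. We approximate them using the extension formula of McShane (1934):
$$
f_a(x)_j=\min_{g}\Big\{\tilde f_a(g)_j+\hat\omega\big(\|[x]_\varrho-g\|\big)\Big\}.
$$
Here $g$ runs over a finite grid in the cube, and $\hat\omega\le\omega$ is a piecewise linear interpolant of $\omega$ on $[0,2\varrho]$. By concavity, $f_a$ is a network with modulus $\omega$. For fine enough grids, $f_a(x)$ is within $\eta$ of $\tilde f_a([x]_\varrho)$. Thus $f_a$ takes values in $X$, and
$$
\|f_a\Delta_{S_0}\psi-\Delta_{S_0}F_a\psi\|\le\eta+\omega(\eta)\qquad(\psi\in E). \tag{6}
$$
It follows that the $f_a$ form a $\delta$-approximately commutative diagram, with $\eta\le\delta\le\Omega(\eta)$. Let $(N_a)$ be its repair from Theorem 3.

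Enlarge $S_0$ to any set $S\subset K$ of size $M$. Identify $y\in\mathbb R^S$ with $(x,z)$, where
$$x=y|_{S_0},\qquad z=y|_{S\setminus S_0}-(\Delta_{S_0}^*x)|_{S\setminus S_0}.$$
This change of coordinates and its inverse have norm at most $2$. For $\phi\in E$, it sends $\Delta_S\phi$ to a point within $\eta$ of $(\Delta_{S_0}\phi,0)$, so Theorem 3(2) applies.

By (b) and (6), for every reachable state $p$ there is $\psi\in E$ such that $p$ and $N_a(p)$ are within $\Omega(\eta)$ of $\Delta_S\psi$ and $\Delta_SF_a\psi$, respectively. Hence
$$
\|\Delta_S^*p-\psi\|\le\Omega(\eta),\qquad\|\Delta_S^*N_a(p)-F_a\psi\|\le\Omega(\eta).
$$
Since $F_a$ is continuous and $E$ is compact, $\|F_a\phi-F_a\psi\|\to0$ as $\|\phi-\psi\|\to0$, uniformly over $\psi\in E$. Taking $\eta$ small proves (2).

In the setting of Corollary 8, use instead the $1$-Lipschitz retraction
$$P_E\phi(y)=\Big[\min_{y'\in K}\big(\phi(y')+\lambda\|y-y'\|\big)\Big]_1.$$
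All moduli are then linear. We may take $\eta=\epsilon/C$ and $h=\eta/(2\lambda)$, and the bound on $M$ follows from the size of a minimal $h$-net. The Lipschitz bound follows from Theorem 3(3). ∎

**Proof of Theorem 9.** We arrange that commutativity forces about $n^2/2$ foldings of an interval to take place within $n$ applications of the networks.

*Step 1: the operators.* Let $\tau(t)=(2t-1)_+$. Let $T:[0,1]\to[0,1]$ vanish on $[0,\frac15]\cup[\frac45,1]$, equal $1$ at $\frac12$, and be linear in between. It is $4$-Lipschitz. Write points of the Hilbert cube $Q$ as $(\alpha,\beta,u,v)$, where $\alpha,\beta\in[0,1]$ and $u=(u_j)_{j\ge0}$, $v=(v_j)_{j\ge0}$ are sequences in $[0,1]$. With $\mathsf s$ the left shift and $T$ acting termwise, set
$$
F_0(\alpha,\beta,u,v)=(1,\tau\beta,T\mathsf su,\mathsf sv),\qquad G_0(\alpha,\beta,u,v)=(\tau\alpha,1,\mathsf su,T\mathsf sv).
$$
Both compositions equal $(1,1,T\mathsf s^2u,T\mathsf s^2v)$. Let $Y\subset Q$ be defined by
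$$
|u_{j+1}-T^jv_j|\le\tau^j(\alpha),\qquad|v_{j+1}-T^ju_j|\le\tau^j(\beta)\qquad(j\ge0), \tag{7}
$$
where powers denote iterates. Each of $F_0$ and $G_0$ makes one family of constraints vacuous and shifts the other, so both preserve $Y$.

Projecting $u_{j+1}$ and $v_{j+1}$ onto the intervals prescribed by (7), successively for $j=0,1,\dots$, defines a continuous retraction $Q\to Y$. It leaves $\alpha,\beta,u_0,v_0$ unchanged.

By Keller (1931), every infinite dimensional compact convex subset of $\ell^2$ is homeomorphic to $Q$. This applies to $\iota E$, and hence to $E$. Composing $P_E$ with this homeomorphism and the retraction gives $\Pi:C(K)\to Y$. The coordinates of $\Pi$ are uniformly continuous, and $\Pi$ has a continuous right inverse $I:Y\to E$. The operators
$$F=IF_0\Pi,\qquad G=IG_0\Pi$$
commute. Put $\eta=1/50$. Choose $\epsilon_0$ so that the six coordinates $\alpha,\beta,u_0,u_1,v_0,v_1$ of $\Pi$ vary by at most $\eta$ over distances at most $\epsilon_0$.

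*Step 2: consequences of a discretization.* The retraction provides a path in $Y$ with $\alpha=\beta=0$ and $v_0=t$, for $t\in[0,1]$. Since $E$ is convex, the image of this path under $I$ can be approximated by a polygonal path $\phi_t$ in $E$. We choose it so that the coordinates $(\alpha,\beta,v_0)$ of $\Pi\phi_t$ are within $\eta$ of $(0,0,t)$.

Suppose that a discretization of error $\epsilon_0$ exists, and put
$$y_{ij}(t)=\Pi\Delta^*N_F^iN_G^j\Delta\phi_t.$$
Since $N_F$ and $N_G$ commute, (2) shows that, in the six coordinates, $y_{i+1,j}$ is within $\eta$ of $F_0y_{ij}$ and $y_{i,j+1}$ is within $\eta$ of $G_0y_{ij}$. Likewise, $y_{00}$ is within $\eta$ of $\Pi\phi_t$. As $\tau$ vanishes on $[0,\frac12]$, induction gives $\alpha(y_{0j})\le2\eta$ and $\beta(y_{i0})\le2\eta$ for all $i,j$.

Let $U_{ij}(t)$ and $V_{ij}(t)$ be the coordinates $u_0$ and $v_0$ of $y_{ij}(t)$. The functions $U_{i,j+1}$ and $U_{i+1,j}$ are within $\eta$ of $u_1(y_{ij})$ and $Tu_1(y_{ij})$, respectively. The symmetric statement holds for $V$. Combining these facts with the case $j=0$ of (7), we obtain
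$$
\begin{aligned}
|U_{i+1,j}-TU_{i,j+1}|&\le\tfrac1{10},&\qquad|U_{0,j+1}-V_{0j}|&\le\tfrac1{10},\\
|V_{i,j+1}-TV_{i+1,j}|&\le\tfrac1{10},&|V_{i+1,0}-U_{i0}|&\le\tfrac1{10}.
\end{aligned} \tag{8}
$$

*Step 3: counting oscillations.* Follow the antidiagonals back and forth:
$$
V_{00}\to U_{01}\to U_{10}\to V_{20}\to V_{11}\to V_{02}\to U_{03}\to\cdots
$$
By (8), each move along an antidiagonal applies $T$, and each move to the next antidiagonal copies the function. Both are accurate to $\frac1{10}$.

A *crossing* of a function is an interval at one end of which it is at most $\frac1{10}$ and at the other end at least $\frac9{10}$. We count crossings with disjoint interiors. After at most one copying move, the end values of a crossing are still at most $\frac15$ and at least $\frac45$. By the intermediate value theorem, applying $T$ then produces the values $0,1,0$ in order. So each move along an antidiagonal turns one crossing into at least two.

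The function $V_{00}$ has a crossing. Hence the last function on the antidiagonal $i+j=n$ has at least $2^{n(n+1)/2}$ crossings. Across each of them, the path $t\mapsto\Delta^*N_F^iN_G^j\Delta\phi_t$ moves by more than $\epsilon_0$. But this path has Lipschitz constant at most $CL^n$, where $L$ bounds the Lipschitz constants of $N_F$ and $N_G$, and $C$ does not depend on $n$. Therefore
$$\epsilon_0\,2^{n(n+1)/2}\le CL^n\qquad\text{for all }n,$$
which is impossible. ∎

## 6. Conclusion

We have determined which finitely presented groups allow approximately commutative diagrams of networks to be repaired with a dimension-free error: they are exactly the virtually free groups. For these groups, sample factorization can be corrected to a functor that is accurate along all orbits. For Lipschitz operators on Lipschitz functions, the correction costs only a constant factor in the number of input and output units. For two commuting continuous operators, no Lipschitz correction need exist.

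Both sides of the classification come from the geometry of the Cayley graph. In a tree, each state is reached along one reduced word, and errors can be damped along that word. In a group that is not virtually free, there are long loops that carry an error which no short identity detects.

Several questions remain. We have not classified infinite categories with noninvertible arrows. For diagrams that come from exact operator identities, Theorems 7 and 9 do not give a full classification, and we do not know whether Theorem 9 can hold with Lipschitz $F$ and $G$. Finally, our repairs assume exact arithmetic. Undoing a long word also undoes its damping, so the effect of rounding on such paths needs separate study.

## Appendix A. Proofs of Technical Lemmas

### A.1 Proof of Lemma 12

We use two published results.

- **Hume and Mackay (2020, Proposition 5.1).** A connected graph that is not Gromov hyperbolic contains arbitrarily long cycles on which the distance along the cycle is at most $18$ times the distance in the graph.
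- **Bonk and Kleiner (2005).** The hyperbolic plane $\mathbb H^2$ embeds quasi-isometrically in every hyperbolic group that is not virtually free.

*Case 1: $\Gamma$ is not hyperbolic.* Let $Z$ be a cycle given by the first result, of large length $L$, and put $R=\lfloor L/(200\ell)\rfloor$. Then $L\le2^R$ once $L$ is large. Label the vertices of $Z$ in order by $i/L\in\mathbb R/\mathbb Z$. For $p\in U$, let $\nu(p)$ be the label of a nearest vertex of $Z$. This map winds once along $Z$.

For a step in $U$, the two chosen vertices are at distance at most $4R+1\le5R$ in the graph. Their labels therefore differ by at most $90R/L<1/(2\ell)$.

*Case 2: $\Gamma$ is hyperbolic.* By the second result, there are $\lambda\ge1$ and $g:\mathbb H^2\to\Gamma$ such that
$$
\lambda^{-1}d_{\mathbb H}(z,z')-\lambda\le d(g(z),g(z'))\le\lambda d_{\mathbb H}(z,z')+\lambda.
$$
On a circle of radius $\varrho=10\lambda R$, take $L=\lceil2\pi\sinh\varrho\rceil$ equally spaced points $z_i$. Consecutive points are at distance at most one. Join their images by geodesics to obtain a closed path $Z$. Its length is at most $2\lambda L\le c^R$, with $c$ independent of $R$.

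For $p\in U$, choose $i(p)$ with $d(p,g(z_{i(p)}))\le2R+2\lambda$, and put $\nu(p)=i(p)/L$. If $(p,q)$ is a step and $R$ is large, then
$$
d_{\mathbb H}(z_{i(p)},z_{i(q)})\le\lambda(4R+5\lambda+1)\le\varrho.
$$
The same bound holds between $z_{i(p)}$ and $z_i$ when $p$ lies on the $i$th geodesic of $Z$.

Two points of the circle at distance at most $\varrho$ subtend an angle $\vartheta$ with
$$\sin(\vartheta/2)\le\frac{\sinh(\varrho/2)}{\sinh\varrho},$$
which tends to zero as $R\to\infty$. So for large $R$, the map $\nu$ changes by less than $1/(2\ell)$ along every step. It also stays within $o(1)$ of $i/L$ on the $i$th geodesic of $Z$, uniformly in $i$, and hence winds once along $Z$. ∎
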